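# LAYER SELECTION TURNS THE SAM RADIUS INTO CLIENT DRIFT: THE SHARP RESIDUAL AND ROUND COMPLEXITY OF FEDLSAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`FedLSAM` makes Sharpness-Aware Minimization (SAM) cheaper in federated learning by perturbing only the $k$ layers with the largest global update. For $L$-smooth non-convex losses, $\tau$ local steps and radius $r$, its known guarantee needs a learning rate $\eta=O(1/(\tau L))$ and leaves a residual of order $\tau L^2r^2$. We determine the worst-case behavior of the method up to universal constants. For every $\eta\le1/(4L)$, the residual caused by the radius is $\Theta((1+\eta L)^{2\tau}L^2r^2)$. We also prove matching upper and lower bounds on the number of rounds under the best constant learning rate, jointly in the radius, noise, heterogeneity, local steps and participation. In these bounds the radius acts as additional heterogeneity of size $Lr$, however similar the clients are. Layer selection is the cause: with exact gradients, full-model SAM can need a factor of order $\tau$ fewer rounds, and flooring the normalizer of `FedLSAM` recovers this speed.

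## 1 INTRODUCTION

In federated learning (FL), clients take several gradient steps on their own data and a server averages the results (McMahan et al., 2017). SAM evaluates each gradient after an ascent step of length $r$, in order to favor flat minima (Foret et al., 2021). FedSAM runs SAM on every client (Qu et al., 2022), and `FedLSAM` restricts the ascent step to a few layers chosen by the server (Anonymous, 2026).

Write $H=\eta\tau L$. For $H\le1/(6\sqrt2)$, Theorem 2 of Anonymous (2026) bounds the average squared gradient norm over $T$ rounds by

$$\frac{4\Delta}{\eta\tau T}+\frac{4\eta L\sigma^2}{a}+24H^2(\sigma^2+3\zeta^2)+(8+288H^2)\,\tau L^2r^2(\sigma_n^2+1).\tag{1}$$

Here $\Delta$ is the initial gap and $a$ is the number of active clients. The constants $\sigma,\zeta,\sigma_n$ measure gradient noise, heterogeneity and the noise of the normalized gradient. This bound does not cover long rounds, where $H\gg1$. It also suggests that perturbing fewer layers can only help.

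In this paper, we replace (1) by bounds that are tight up to constants.

- **Residual.** We extend the guarantee to all $\eta\le1/(4L)$ and remove $\sigma_n$. The factor $\tau$ in the residual becomes $(1+\eta L)^{2\tau}$, which is $O(1)$ wherever (1) applies. This factor is attained (Theorems 2 and 3).
- **Round complexity.** For a target gradient norm $\epsilon\ge2Lr$, tuned `FedLSAM` needs $\Theta(\lceil L\Delta\Gamma/\epsilon^2\rceil)$ rounds (Theorem 4). With $m$ clients in total,

$$\Gamma=\frac1\tau+\frac{\sigma^2}{a\tau\epsilon^2}+\frac{q\zeta^2}{\epsilon^2}+\frac1{\ln(1+\epsilon/\nu)},\qquad \nu=\zeta+\frac{\sigma}{\sqrt\tau}+Lr,\qquad q=\frac{m-a}{a(m-1)}.\tag{2}$$

- **Effect of layer selection.** With exact gradients, the term $Lr$ in $\nu$ disappears if all layers are perturbed or if the normalizer is floored (Proposition 5).

The lower bounds rest on one observation: *a layer that moved most in the previous round may have almost no gradient now, and normalization then magnifies a negligible difference between clients to the full radius.*

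## 2 RELATED WORK

### 2.1 Convergence of SAM with a Fixed Radius

Qu et al. (2022) analyze FedSAM with a radius that shrinks with the horizon. For a single machine and a fixed radius, Si & Yun (2023) prove a residual of order $L^2r^2$ and show that it is unavoidable. Adly & Le (2026) study such floors for a family of normalizations. In FL, Yuan et al. (2026) keep the radius fixed and control the perturbation through its norm, as our upper bounds do. Thus an $O(L^2r^2)$ residual for short rounds is expected from earlier work. Our contributions are the exact growth of the residual with the round length, the matching round complexity, and the separation between perturbation rules.

### 2.2 Local Steps without Perturbation

For non-convex FedAvg with full participation, the standard guarantee is that of Koloskova et al. (2020), shown in Table 1. It uses $H=O(1)$, as does the recent partial-participation analysis of Wang et al. (2026). Luo et al. (2025) obtain faster rates under an additional weak-convexity bound. Qin et al. (2022) show that Local SGD can fail for $H\ge2$ under a different heterogeneity condition. Karimireddy et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for convex objectives.

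We use several tools from this literature. The averaged sequence is that of Stich (2019), and the pairwise comparison of clients follows Woodworth et al. (2020) and Luo et al. (2025). Lemma 10 adapts the unequal-curvature example of Karimireddy et al. (2020) and the piecewise quadratic of Glasgow et al. (2022). Noise along fresh orthogonal directions appears in Drori & Shamir (2020).

## 3 METHOD

### 3.1 Federated Learning with Layer-Selective Perturbation

The objective is $F=\frac1m\sum_{i=1}^mF_i$, where $m\ge2$ and $F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f(x;\xi)$. The coordinates of $x$ are partitioned into at least $k$ layers. For a set $S$ of layers, $p_S$ denotes the vector $p$ with all other layers set to zero.

In round $t$, the set $S_t$ consists of the $k$ layers in which $x_t-x_{t-1}$ has the largest norm. We take $S_0$ to be the first $k$ layers. The server draws a uniformly random set $\mathcal A$ of $a$ clients. Each starts from $x^i_{t,0}=x_t$ and, for $j=0,\dots,\tau-1$, computes

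$$x^i_{t,j+1/2}=x^i_{t,j}+\Pi_t\big(\nabla f(x^i_{t,j};\xi')\big),\qquad x^i_{t,j+1}=x^i_{t,j}-\eta\nabla f(x^i_{t,j+1/2};\xi),$$

where $\Pi_t(p)=r\,p_{S_t}/\|p_{S_t}\|$ and $0/0=0$.

The *averaged models* are $\bar x_{t,j}=\frac1a\sum_{i\in\mathcal A}x^i_{t,j}$, and $x_{t+1}=\bar x_{t,\tau}$. The server can output any prescribed $\bar x_{t,j}$ by ending the last round early. Throughout, $H=\eta\tau L$ and $\gamma=1+\eta L$, and $\nu,q$ are as in (2).

### 3.2 Convergence Analysis

**Assumption 1** (Smoothness). *Every $\nabla F_i$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.*

**Assumption 2** (Sampling). *We have $\mathbb E\nabla f(x;\xi)=\nabla F_i(x)$ for $\xi\sim\mathcal D_i$, and samples are independent across clients and steps. Within a step, either $\xi$ and $\xi'$ are independent, or $\xi=\xi'$ and every $f(\cdot\,;\xi)$ is $L$-smooth.*

**Assumption 3** (Noise and heterogeneity). *For all $i$ and $x$, $\mathbb E\|\nabla f(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$ and $\|\nabla F_i(x)-\nabla F(x)\|\le\zeta$.*

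These correspond to the first three assumptions of Anonymous (2026). That proof treats the gradient at the perturbed point as unbiased, which the first option in Assumption 2 ensures. We do not need its fourth assumption. An *instance* is a problem that satisfies Assumptions 1–3, with any dimension and any partition into at least $k$ layers. Proofs appear in the Appendix.

**Lemma 1** (model discrepancy). *Let $D_j^2=\mathbb E\frac1a\sum_{i\in\mathcal A}\|x^i_{t,j}-\bar x_{t,j}\|^2$. For every $\eta>0$,*

$$LD_j\le(\gamma^j-1)(\zeta+Lr)+\eta L\sigma\Big(\sum_{l<j}\gamma^{2l}\Big)^{1/2}.$$

**Theorem 2.** *Let Assumptions 1–3 hold and let $\eta\le1/(4L)$. If $H\le1/4$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{3\Delta}{\eta\tau T}+\frac{3\eta L\sigma^2}{a}+3Hq\zeta^2+\Big(\tfrac32Lr+2H\nu\Big)^2.\tag{3}$$

*If $H>1/4$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{24L\Delta}{T}+25\,\gamma^{2\tau}\big(Lr+\zeta+\sigma\sqrt{\eta L}\big)^2.\tag{4}$$

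*In both cases,*

$$\frac1{T\tau}\sum_{t<T}\sum_{j<\tau}\mathbb E\|\nabla F(\bar x_{t,j})\|^2\le\frac{2\Delta}{\eta\tau T}+\frac{2\eta L\sigma^2}{a}+\big(Lr+\zeta+He^H\nu\big)^2.\tag{5}$$

**Remark 1** (Comparison with the original bound). The last term of (3) is at most $4.5L^2r^2+24H^2(\zeta^2+\sigma^2/\tau+L^2r^2)$. So for $a=m$, (3) is at most (1) term by term, and it gains a factor $\tau$ in both the residual and the noise drift.

For $a<m$, the term $Hq\zeta^2$ is necessary, and (1) is false without it. Take $r=\sigma=0$ and $\lambda=L/2$ in Lemma 10(i). The expected squared gradient stays above $Hq\zeta^2/384$ forever, whereas (1) tends to $72H^2\zeta^2$, which is smaller for small $H$.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $a=m$, $\zeta>0$, $r>0$, $\eta\le1/(4L)$ and $\Delta\ge C\gamma^{2\tau}Lr^2$. For every $k$ and $T$, there is a noiseless instance on which*

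$$\|\nabla F(x_t)\|^2\ge c\,(1+\eta L)^{2\tau}L^2r^2\qquad\text{for all }t<T.$$

**Remark 2** (Exact order of the residual). Take $a=m$ and $\sigma=0$, and let $T\to\infty$ and then $\zeta\downarrow0$. By Theorems 2 and 3, the worst-case residual is $\Theta((1+\eta L)^{2\tau}L^2r^2)$. The base and the exponent are exact.

### 3.3 Round Complexity Analysis

Fix $L,\Delta,\sigma,\zeta,r,\tau,a,m,k$. Let $T_\epsilon$ be the least $T\ge1$ for which some learning rate $\eta>0$ guarantees

$$\min_{t<T,\ j\le\tau}\mathbb E\|\nabla F(\bar x_{t,j})\|^2\le\epsilon^2$$

on every instance.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $\tau\ge2$, $2\le a\le m$, $\zeta>0$ and $L\Delta\ge C\epsilon^2$. If $\epsilon\ge2Lr$, then*

$$c\,\frac{L\Delta\Gamma}{\epsilon^2}\le T_\epsilon\le\Big\lceil750\,\frac{L\Delta\Gamma}{\epsilon^2}\Big\rceil,$$

*and $\eta=1/(50L\tau\Gamma)$ attains the upper bound. If $\epsilon\le cLr$, then $T_\epsilon=\infty$.*

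Table 1: Rounds under full participation, in units of $L\Delta/\epsilon^2$ and up to constants.

| Analysis | Radius allowed | Rounds |
|---|---|---|
| Anonymous (2026) | $Lr\lesssim\epsilon/\sqrt{\tau(1+\sigma_n^2)}$ | $1+\frac{\sigma^2}{a\tau\epsilon^2}+\frac{\zeta+\sigma}{\epsilon}$ |
| Koloskova et al. (2020) | $r=0$ | $1+\frac{\sigma^2}{a\tau\epsilon^2}+\frac\nu\epsilon$ |
| Theorem 4 (tight) | $Lr\le\epsilon/2$ | $\frac1\tau+\frac{\sigma^2}{a\tau\epsilon^2}+\frac1{\ln(1+\epsilon/\nu)}$ |

**Remark 3** (Benefit of local steps). Since $1/\ln(1+x)\le1+1/x$, the last row is never worse in order than the other two. For $\nu\le\epsilon$, it is better by a factor of order $\min\{\tau,\ln(e+\epsilon/\nu)\}$. No constant learning rate gives a larger gain.

### 3.4 Layer-Selection Effect Analysis

Consider two alternatives to $\Pi_t$:

$$\Pi^{\rm full}(p)=r\frac{p}{\|p\|},\qquad\Pi_t^{\rm floor}(p)=r\frac{p_{S_t}}{\max\{\|p_{S_t}\|,Lr\}}.$$

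The first gives FedSAM. The second has the same cost as `FedLSAM`. When the selected gradient is small, it switches to an unnormalized ascent step of the kind studied by Andriushchenko & Flammarion (2022).

**Proposition 5.** *Let $\sigma=0$, $\epsilon\ge2Lr$ and $\epsilon>8\zeta>0$. Run either alternative with $\eta=\frac1{4L}\min\{1,\frac1\tau\ln\frac\epsilon{8\zeta}\}$. Some averaged model satisfies $\|\nabla F(\bar x_{t,j})\|\le\epsilon$ once*

$$T\ge\frac{20L\Delta}{\epsilon^2}\max\Big\{\frac1\tau,\ \frac1{\ln(\epsilon/(8\zeta))}\Big\}.$$

**Remark 4** (Cost of partial-model perturbation). Take $\sigma=0$, $a=m$ and $\epsilon=2Lr$. By Theorem 4, `FedLSAM` needs $\Omega(L\Delta/\epsilon^2)$ rounds for every $\tau\ge2$ and every $\zeta>0$. For small enough $\zeta$, both alternatives need only $O(\lceil L\Delta/(\tau\epsilon^2)\rceil)$. The advantage of fewer layers suggested by Remarks 1 and 4 of Anonymous (2026) therefore does not carry over to worst-case round complexity.

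## 4 CONCLUSION

We determined the radius-induced residual and the tuned round complexity of `FedLSAM` up to universal constants. Normalizing within layers chosen from the previous round can separate nearly identical clients, and negative curvature then amplifies the separation exponentially. With exact gradients, flooring the normalizer removes the resulting loss in round complexity.

**Limitations and Future Work** – Theorem 4 leaves the window $cLr<\epsilon<2Lr$ open. The lower bounds concern a constant learning rate, plain averaging and the averaged models. Their instances depend on $\eta$ and $T$ and may have many layers. Proposition 5 is proved only without gradient noise. Our results concern optimization and make no claim about test accuracy.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

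The paper contains no experiments. Every result is proved in the Appendix.

## A APPENDIX

- Section A.1 proves Lemma 1, Theorem 2 and Proposition 5.
- Section A.2 reduces lower bounds for `FedLSAM` to statements about FedAvg.
- Section A.3 proves Theorem 3.
- Sections A.4 and A.5 construct hard problems for long and short rounds.
- Section A.6 proves Theorem 4.

### A.1 CONVERGENCE ANALYSIS

We omit $t$ within a round. The descent gradient of client $i$ can be written as

$$g^i_j=\nabla F_i(x^i_j)+b^i_j+n^i_j,\qquad\|b^i_j\|\le Lr.$$

Given the past and $\mathcal A$, the $n^i_j$ are independent and centered, with second moments at most $\sigma^2$. For independent samples, take $b^i_j=\nabla F_i(x^i_{j+1/2})-\nabla F_i(x^i_j)$. For a reused sample, take $b^i_j=\nabla f(x^i_{j+1/2};\xi)-\nabla f(x^i_j;\xi)$. We write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 6** (framework). *Let $x^+=x-\eta'(\nabla F(x)+E+Z)$, where $0<\eta'\le1/(2L)$ and $\mathbb E[Z\mid x]=0$. Then*

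$$|\nabla F(x)|_2^2\le\frac2{\eta'}\mathbb E[F(x)-F(x^+)]+|E|_2^2+2\eta'L|Z|_2^2.$$

*Proof.* Put $G=\nabla F(x)$. Smoothness gives

$$F(x^+)\le F(x)-\eta'\langle G,G+E+Z\rangle+\tfrac{\eta'}2\|G+E\|^2+L\eta'^2\|Z\|^2.$$

Use $-2\langle G,G+E\rangle+\|G+E\|^2=\|E\|^2-\|G\|^2$ and take expectations. □

*Proof of Lemma 1.* For a random family $(y^i)_{i\in\mathcal A}$, define the seminorm $\operatorname{sp}$ by

$$\operatorname{sp}(y)^2=\mathbb E\frac1a\sum_i\|y^i-\bar y\|^2=\mathbb E\frac1{2a^2}\sum_{i,i'}\|y^i-y^{i'}\|^2\le\mathbb E\frac1a\sum_i\|y^i\|^2.$$

The map $\Psi(x)=x-\eta\nabla F(x)$ is $\gamma$-Lipschitz, so it multiplies $\operatorname{sp}$ by at most $\gamma$. The point $x^i_{j+1}$ differs from $\Psi(x^i_j)-\eta n^i_j$ by at most $\eta(\zeta+Lr)$. Since the noise is conditionally centered,

$$D_{j+1}\le\sqrt{\gamma^2D_j^2+\eta^2\sigma^2}+\eta(\zeta+Lr).$$

The claim follows by induction from $D_0=0$, using $\sqrt{\gamma^2(X+Y)^2+\eta^2\sigma^2}\le\gamma X+\sqrt{\gamma^2Y^2+\eta^2\sigma^2}$ for $X,Y\ge0$. □

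*Proof of Theorem 2.*

**Proving (3).** Put $G=\nabla F(x_t)$. Apply Lemma 6 to the whole round, with $\eta'=\eta\tau$ and

$$E=\frac1{a\tau}\sum_{i,j}\big(\nabla F_i(x^i_j)-\nabla F_i(x_t)+b^i_j\big),\qquad Z=\frac1a\sum_{i\in\mathcal A}\nabla F_i(x_t)-G+\frac1{a\tau}\sum_{i,j}n^i_j.$$

The variance formula for sampling without replacement and orthogonality of martingale increments give $|Z|_2^2\le q\zeta^2+\sigma^2/(a\tau)$.

Let $R^2=\max_{j<\tau}\mathbb E\frac1a\sum_i\|x^i_j-x_t\|^2$. Summing the local updates gives

$$R\le\eta\tau(|G|_2+\zeta+LR+Lr)+\eta\sqrt\tau\sigma,$$

so $LR\le\frac43H(|G|_2+\nu)$. Hence

$$|E|_2^2\le\big(Lr+\tfrac43H\nu+\tfrac13|G|_2\big)^2\le\tfrac32\big(Lr+\tfrac43H\nu\big)^2+\tfrac13|G|_2^2.$$

Lemma 6 now yields

$$|G|_2^2\le\frac3{\eta\tau}\mathbb E[F(x_t)-F(\bar x_{t,\tau})]+\frac{3\eta L\sigma^2}a+3Hq\zeta^2+\big(\tfrac32Lr+2H\nu\big)^2.\tag{6}$$

Averaging over $t$ proves (3).

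**Proving (5).** Apply Lemma 6 to the step from $\bar x_j$ to $\bar x_{j+1}$, with $\eta'=\eta$ and $Z=\frac1a\sum_in^i_j$:

$$|\nabla F(\bar x_j)|_2^2\le\frac2\eta\mathbb E[F(\bar x_j)-F(\bar x_{j+1})]+(Lr+\zeta+LD_j)^2+\frac{2\eta L\sigma^2}a.\tag{7}$$

Lemma 1 gives $LD_j\le He^H\nu$. Average (7) over $t$ and $j$.

**Proving (4).** Put $\omega=Lr+\zeta+\sigma\sqrt{\eta L}$ and $\tau_0=\lfloor1/(4\eta L)\rfloor<\tau$. Then $\eta\tau_0L\in[1/8,1/4]$. Apply (6) with $\tau_0$ in place of $\tau$, including in $H$ and $\nu$:

$$|G|_2^2\le\frac3{\eta\tau_0}\mathbb E[F(x_t)-F(\bar x_{t,\tau_0})]+7\omega^2.$$

Since $\sum_{l<j}\gamma^{2l}\le\gamma^{2j}/(2\eta L)$, Lemma 1 gives $Lr+\zeta+LD_j\le\gamma^j\omega$. The last two terms of (7) are therefore at most $3\gamma^{2j}\omega^2$ in total. Sum (7) over $\tau_0\le j<\tau$ and multiply by $3/(2\tau_0)\le12\eta L$:

$$0\le\frac3{\eta\tau_0}\mathbb E[F(\bar x_{t,\tau_0})-F(x_{t+1})]+18\gamma^{2\tau}\omega^2.$$

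Add the last two displays, average over $t$, and use $3/(\eta\tau_0)\le24L$. □

*Proof of Proposition 5.* Both rules satisfy

$$L\|\Pi(p)-\Pi(p')\|\le\|p-p'\|\qquad\text{whenever }\|p'\|\ge\epsilon.\tag{8}$$

For the full rule, use $\|\Pi(p)-\Pi(p')\|\le2r\|p-p'\|/\|p'\|$. For the floored rule, $L\Pi(p)$ is the projection of $p_{S_t}$ onto the ball of radius $Lr$.

Suppose that every averaged model has gradient norm above $\epsilon$. Put

$$\Theta_j=\zeta+L\max_i\|x^i_j-\bar x_j\|,\qquad g^*_j=\nabla F\big(\bar x_j+\Pi(\nabla F(\bar x_j))\big).$$

We have $\|\nabla F_i(x^i_j)-\nabla F(\bar x_j)\|\le\Theta_j$, so (8) gives $\|g^i_j-g^*_j\|\le2\Theta_j$. Thus $\Theta_{j+1}\le(1+4\eta L)\Theta_j$, and $\Theta_j\le e^{4H}\zeta\le\epsilon/8$.

The mean of the $g^i_j$ is then within $Lr+2\Theta_j\le3\epsilon/4$ of $\nabla F(\bar x_j)$. Lemma 6, applied pathwise with $Z=0$, shows that each step lowers $F(\bar x_j)$ by at least $7\eta\epsilon^2/32$. This contradicts $\eta\tau T\ge5\Delta/\epsilon^2$. □

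### A.2 SIMULATING HETEROGENEITY WITH THE PERTURBATION

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Also fix $s_1,\dots,s_m\in\{-1,0,1\}$ with sum zero and at most one zero entry. Each of the values $\pm1$ is then taken by at least a third of the clients.

A *base problem* consists of:

- functions $\phi_i$ with mean $\phi$, and a starting point $y_0$;
- $C^2$ *hidden terms* $h_i$;
- a centered, finitely supported noise vector $\xi$ with $\mathbb E\|\xi\|^2\le\sigma^2$.

Hidden terms and noise are zero unless specified. The *base run* is FedAvg with local step

$$y\leftarrow y-\eta\big(\nabla\phi_i(y)+\nabla h_i(y)+\xi\big),$$

and its averaged models are $\bar y_{t,j}$. For a small universal $c_0\le1/4$ fixed in the next proof, the problem is *admissible* if:

1. Each $\phi_i$ is $L$-smooth, and $\|\nabla^2\phi_i\|\le L/2$ almost everywhere on the supports of the hidden terms.
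2. $\|\nabla\phi_i-\nabla\phi\|\le\zeta/2$ and $\phi(y_0)-\inf\phi\le\Delta/2$.
3. $|h_i|\le c_0\min\{Lr^2,\Delta\}$, $\|\nabla h_i\|\le c_0Lr$ and $\|\nabla^2h_i\|\le c_0L$.

The size of the hidden terms is limited by $r$ and does not depend on $\zeta$.

**Lemma 7** (simulation). *Let $\zeta>0$. For every admissible base problem and all $k,\eta,T$, there is an instance on which `FedLSAM` satisfies $\|\nabla F(\bar x_{t,j})\|\ge\|\nabla\phi(\bar y_{t,j})\|$ for all $t<T$ and $j\le\tau$. This holds under either option in Assumption 2.*

*Proof.* Use $k$ layers in $\mathbb R^m$, followed by $M$ layers of the same dimension as $y$. Put

$$z=k^{-1/2}\sum_{l\le k}x^l,\qquad y=M^{-1/2}\sum_{l>k}x^l.$$

The map $x\mapsto(z,y)$ has orthonormal rows, so it preserves gradient norms, smoothness bounds and gradient steps. If $r=0$, the hidden terms vanish and the losses $\phi_i(y)+\langle\xi,y\rangle$ suffice.

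For $r>0$, let $B(p)=1-\chi(4\|p\|-1)$. This bump equals $1$ for $\|p\|\le1/4$ and $0$ for $\|p\|\ge1/2$. Start from $(z,y)=(0,y_0)$ and define

$$F_i=\phi_i(y)+\underbrace{\sum_{l=1}^mB(z/r-\mathbf e_l)\,h_l(y)}_{Q(z,y)}+\vartheta\arctan z_i,$$

with sample losses $F_i+\langle\xi,y\rangle$. Choose $0<\vartheta<\min\{L/4,\ \zeta/4,\ \Delta/8,\ r/(4\eta\tau T)\}$.

**Checking the assumptions.** The bumps have disjoint supports, and their first two derivatives have dimension-free bounds. Condition 3 therefore gives $\|\nabla^2Q\|\le L/4$ for small enough $c_0$. On the supports of the hidden terms, $\|\nabla^2F_i\|\le L/2+L/4+L/4$ almost everywhere. Elsewhere the Hessian is block diagonal with norm at most $L$. Hence every sample loss is $L$-smooth.

The term $Q$ is common to all clients, so the heterogeneity is at most $\zeta/2+2\vartheta\le\zeta$. The initial gap is at most $\Delta/2+c_0\Delta+2\vartheta\le\Delta$.

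**Following one step.** Suppose that the first $k$ layers are selected and $\|z\|<r/4$. Then $Q$ vanishes nearby, so the ascent gradient in $z$ is a positive multiple of $\mathbf e_i$. The perturbed point is exactly $(z+r\mathbf e_i,y)$, and near that point $Q=h_i(y)$.

Thus $y$ takes a step of the base run. Meanwhile $z_i$ decreases by an amount in $[\eta\vartheta/(1+r^2),\eta\vartheta]$, and the other coordinates of $z$ are unchanged. By the choice of $\vartheta$, the bound $\|z\|<r/4$ persists for $T$ rounds.

**Checking the selection.** After such a round, each of the first $k$ layers has update norm at least $\eta\tau\vartheta/(a\sqrt k(1+r^2))$. The base run takes finitely many values in $T$ rounds. Every other layer therefore has update norm at most $Y/\sqrt M$, with $Y$ independent of $M$. For large $M$, induction shows that the first $k$ layers are always selected.

Finally, $Q$ vanishes near every averaged model, so $\nabla_yF=\nabla\phi$ there. □

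**A stalled run.** For $r>0$, put $g=c_0\min\{Lr,\sqrt{L\Delta}\}$ and

$$\phi_i(y)=-h_i(y)=\frac{g^2}{c_0L}\sin\frac{c_0Ly}{g},\qquad y_0=0.\tag{9}$$

This problem is admissible. Its base run never moves, and $\phi'(0)=g$.

### A.3 SHARPNESS OF THE RESIDUAL

*Proof of Theorem 3.* Let $\lambda=c_1L$ for a small universal $c_1$, and let $J=\lceil2/(\eta\lambda)\rceil$. Then $\gamma^{3J}\le e^{6/c_1+1}$ is bounded by a universal constant. If $\tau<3J$, the claim follows from (9) and Lemma 7.

Otherwise put $w=r(1+\gamma^{\tau-3J})\ge2r$. Let $P$ be the piecewise linear function through

$$(0,0),\quad(2r,Lr),\quad(w,L(w-r)),\quad(2w,L(w-r)),\quad(4w,0),$$

extended by zero beyond $4w$. For $y=(u,v)\in\mathbb R^2$, start at $(w,0)$ and define

$$\phi_i=\frac\lambda2u^2-\int_0^{|v|}P-\lambda w^2\sin\Big(\frac uw\Big)\chi\Big(\frac{|v|}w-1\Big),\qquad h_i=-s_i\lambda rv\Big(1-\chi\Big(\frac{|v|}r-1\Big)\Big).$$

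**Admissibility.** For $|v|<w$, the Hessian of $\phi_i$ is $\operatorname{diag}(\lambda,-P'(|v|))$. Its norm is at most $L$, and at most $L/2$ on $|v|<2r$, where the hidden terms live. For $|v|>w$, its norm is at most $L/2+O(\lambda)\le L$. The gap is at most $6Lw^2\le24\gamma^{2\tau}Lr^2$. Condition 3 holds for small $c_1$.

**One round.** Let a client with $s_i=1$ start from $(u,0)$ with $u\in[0,w]$. Its first coordinate follows

$$u\leftarrow(1-\eta\lambda)u+\eta\lambda w\cos(u/w)\,\chi(|v|/w-1)$$

and stays in $[0,w]$. The sine term therefore pushes $v$ outward. A step increases $v$ by at least $\eta\lambda r$ on $[0,2r]$, and by at least $\eta P(v)\ge0$ beyond $2r$. Consequently:

- After $J$ steps, $v\ge2r$.
- On $[2r,w]$, each step multiplies $v-r$ by $\gamma$. Hence $v\ge w$ after $\tau-2J$ steps.
- On $[w,2w]$, we have $P\ge Lw/2$. Hence $v\ge2w$ after $\tau-J$ steps.

During the last $J$ steps the factor $\chi$ equals $1$, so the client ends with $u\ge(1-e^{-2})w\cos1\ge0.46w$.

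Clients with $s_i=-1$ follow the mirror image in $v$. A client with $s_i=0$ keeps $v=0$ and $u\in[0,w]$. The next global model is thus $(u,0)$ with $u\in[0.3w,w]$. By induction, every global model has gradient norm at least $0.3\lambda w\ge0.3c_1\gamma^{\tau-3J}Lr$. Lemma 7 completes the proof. □

### A.4 HARD PROBLEMS FOR LONG ROUNDS

Call a base problem *hard* if it is admissible and $\mathbb E\|\nabla\phi(\bar y_{t,j})\|^2>\epsilon^2$ for all $t<T$ and $j\le\tau$.

The construction in Section A.3 relies on symmetry and controls only the global models. We now handle random participation, noise and all averaged models. In each round, the clients first forget their common position, then separate along orthogonal directions, and finally undo their progress.

Put $\kappa(U)=1-2\chi(U-2)$, $\chi_1=\chi(\rho-9)$ and $\chi_2=\chi(\rho-10)$. Let $\Phi(U,\rho)$ be

$$(1-\chi_1)\frac{\kappa(U)\rho^2}2+\chi_1\Big(\frac{(\rho-12)^2}2-220\Big)-(1-\chi_2)U+\chi_2\Big(\frac{U^2}2-220\Big),$$

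multiplied by the cutoff $(1-\chi(|U|-21))(1-\chi(\rho-14))$. The cutoff equals $1$ near the box $\mathcal R=[0,20]\times[0,12.1]$. For $0<\delta\le10^{-4}$, set

$$\mu=\frac1{5\ln(1/\delta)},\qquad\varphi(u,v)=\Phi(\sqrt\mu\,u,\|v\|),\qquad(u,v)\in\mathbb R\times\mathbb R^N.$$

Near $v=0$ this function is quadratic in $v$. Away from $v=0$, the Hessian of $\|v\|$ has norm at most $1/\|v\|$. Hence $|\varphi|$ and $\|\nabla^2\varphi\|$ are bounded by a universal constant, independent of $N$ and $\delta$.

We run FedAvg on $\varphi$ from the origin with learning rate $\alpha$ and one of two *seeds*.

- **Type I.** Client $i$ adds $-\delta^2\arctan(v_i/\delta)$ to its loss. Here $N=m$.
- **Type II.** The gradient noise is uniform on the vectors $\pm\delta\alpha^{-1/2}\mathbf e_l$ in the $v$ block. Here $N=(a\tau T)^2$, so with probability at least $1/2$ no coordinate is drawn twice during the run. We work on this event.

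**Lemma 8** (splitting). *There is a universal $\alpha_0>0$ such that, if $a\ge2$, $\alpha\le\alpha_0$ and $\alpha\tau\ge20/\mu$, then $|\partial_u\varphi|\ge\sqrt\mu$ at every averaged model, for either seed.*

*Proof.* Write $U=\sqrt\mu\,u$, $\rho=\|v\|$ and $J=1/(\alpha\mu)$, so that $\tau\ge20J$. On $\mathcal R$,

$$\partial_U\Phi=(1-\chi_1)\frac{\kappa'\rho^2}2-(1-\chi_2)+\chi_2U,\qquad\partial_\rho\Phi\le(1-\chi_1)\kappa\rho+\chi_1(\rho-12).\tag{10}$$

The inequality holds because the constant $220$ makes the terms containing $\chi_1'$ and $\chi_2'$ nonpositive. It is an equality for $\rho\le9$ and for $\rho\ge11$.

We show by induction that each round starts with $U\in[0,1]$ and $\rho\le9$. Consider one client in such a round. Its steps are

$$U_{j+1}=U_j-\partial_U\Phi/J,\qquad v_{j+1}=\beta_jv_j+d_j,\qquad\beta_j=1-\alpha\,\partial_\rho\Phi/\rho_j,$$

where $d_j$ comes from the seed and the quotient is read as $\kappa(U_j)$ when $\rho_j=0$. On $\mathcal R$, we have $1-\alpha\le\beta_j\le1+O(\alpha)$.

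Split $v_j=o_j+p_j$ into an old part and a private part:

$$o_0=v_0,\quad p_0=0,\qquad o_{j+1}=\beta_jo_j,\quad p_{j+1}=\beta_jp_j+d_j.$$

For Type I, all these vectors have nonnegative entries, and $d_j$ is a multiple of $\mathbf e_i$ with $\alpha\delta^4\le\|d_j\|\le\alpha\delta$. For Type II, $\|d_j\|^2=\alpha\delta^2$ and $d_j$ uses a new coordinate. In both cases $o_j,p_j,d_j$ have pairwise nonnegative inner products, and private parts of different clients are orthogonal. Also,

$$\beta_j^2\rho_j^2\le\rho_{j+1}^2\le\beta_j^2\rho_j^2+30\alpha\delta.\tag{11}$$

For small $\alpha_0$, (10) and (11) give the following facts about any step that starts in $\mathcal R$.

- **(a)** $\rho_{j+1}\le12.1$. If $\rho_j\ge11$, then $\rho_{j+1}\ge11$ and $U_{j+1}=(1-1/J)U_j$. Indeed, in that case $\beta_j\rho_j=\rho_j+\alpha(12-\rho_j)\in[11,12.1-0.1\alpha]$. If $\rho_j<11$, the step is too short to reach $12$.
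- **(b)** $0\le U_{j+1}\le\max\{4,U_j+1/J\}$. If $\rho_j\le10$, then $U_{j+1}\ge U_j+1/J$. Here we use that $\kappa'$ is bounded, nonpositive and zero outside $(2,3)$.
- **(c)** If $\rho_j\le11$, and either $U_j\ge3$ or $\rho_j\ge10$, then $\partial_\rho\Phi\le-\rho_j/11$. Hence $\rho_{j+1}\ge(1+\alpha/11)\rho_j$.

By (a) and (b), the path stays in $\mathcal R$ for $j\le16J$. If it reaches $\rho\ge11$ by then, it stays in $\mathcal R$ for the rest of the round.

**Forgetting.** For $j\le J_0=\lfloor J\rfloor$, induction using (11) gives $U_j=U_0+j/J\le2$, $\rho_j\le9$ and $\beta_j=1-\alpha$. Since $(1-\alpha)^{J_0}\le2\delta^5$, we obtain $\|o_{J_0}\|\le18\delta^5$.

While the path is in $\mathcal R$, the private part satisfies

$$\|p_j\|\ge\delta^4\big(1-(1-\alpha)^j\big)\quad\text{(Type I)},\qquad\|p_j\|^2\ge\tfrac12\delta^2\big(1-(1-\alpha)^{2j}\big)\quad\text{(Type II)}.$$

The ratio $\|o_j\|/\|p_j\|$ cannot increase, because $\|p_{j+1}\|\ge\beta_j\|p_j\|$. So for $j\ge J_0$,

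$$\rho_j\ge\|p_j\|\ge\delta^4/2,\qquad\|o_j\|\le\|p_j\|/100.\tag{12}$$

**Separating.** By (a) and (c), the path never leaves $\{\rho\ge10\}$ after entering it. By (b), at every step $j\ge3J$ we therefore have $U_j\ge3$ or $\rho_j\ge10$. From then on, (c) applies until $\rho\ge11$. Since $(1+\alpha/11)^{12J}\ge e^{\alpha J}=\delta^{-5}$, (12) shows that $\rho\ge11$ by step $15J+2\le16J$.

**Returning.** At least $4J$ steps remain, so (a) gives $0\le U_\tau\le20e^{-4}<1$.

**Averaging.** For $j\le J_0$, convexity of the norm gives $\|\bar v_j\|\le9$. For $j\ge J_0$, orthogonality and (12) give

$$\|\bar v_j\|\le12.1\big(1/100+1/\sqrt a\big)<9.$$

This closes the induction over rounds. Every averaged model has $U\in[0,20]$ and $\rho\le9$, where (10) gives $\partial_U\Phi\le-1$. □

**Lemma 9** (long rounds). *Let $\ell=\ln(e+\epsilon/\nu)$. There is a universal $K\ge1$ such that a hard problem exists for every $T$ whenever $a\ge2$, $\eta L\le2$, $H\ge K\ell$ and $L\Delta\ge K\epsilon^2\ell$.*

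*Proof.* We choose universal constants in this order: $c_2$ small, $K_1$ large, and $K$ large. Put

$$\lambda=c_2L,\qquad\delta=e^{-K_1\ell},\qquad w=\frac{2\epsilon}{\lambda\sqrt\mu}.$$

Rescale each function $\psi$ in Lemma 8 to $\lambda w^2\psi(y/w)$, and multiply the noise by $\lambda w$. Then $y/w$ follows the run of Lemma 8 with $\alpha=\eta\lambda\le\alpha_0$ and $\alpha\tau=c_2H\ge100K_1\ell=20/\mu$.

The rescaled functions have Hessians of norm $O(c_2L)$. Their values are $O(\lambda w^2)=O(K_1\epsilon^2\ell/(c_2L))$, which is an arbitrarily small fraction of $\Delta$ for large $K$. The size of the seed is

$$\varrho:=\lambda w\delta=2\epsilon\delta\sqrt{5\ln(1/\delta)}\le5\epsilon\sqrt\delta\le5e^{1-K_1/2}\nu.$$

One of the three terms in $\nu$ is at least $\nu/3$.

- If $Lr\ge\nu/3$, use the Type I seeds as hidden terms. Their values, gradients and Hessians are bounded by $2\varrho^2/\lambda$, $\varrho$ and $\lambda$, so condition 3 holds.
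- If $\zeta\ge\nu/3$, include the Type I seeds in the $\phi_i$. The heterogeneity is at most $2\varrho\le\zeta/2$.
- If $\sigma/\sqrt\tau\ge\nu/3$, use Type II. The noise has norm $\varrho/\sqrt\alpha\le\varrho\sqrt\tau\le\sigma$.

In each case the problem is admissible. The seeds do not depend on $u$, so with probability at least $1/2$ every averaged model has gradient norm at least $\lambda w\sqrt\mu=2\epsilon$. □

### A.5 HARD PROBLEMS FOR SHORT ROUNDS

**Lemma 10** (short rounds). *Let $\tau\ge2$, $0<\lambda\le L/2$, $\lambda\Delta\ge8\epsilon^2$ and $\theta:=\eta\tau\lambda\le1/6$. A one-dimensional problem that is hard for every $T$ exists under each of the following conditions:*

$$\text{(i) }\ \theta\Big(q\zeta^2+\frac{\sigma^2}{a\tau}\Big)\ge192\epsilon^2,\qquad\text{(ii) }\ \theta\zeta\ge128\epsilon,\qquad\text{(iii) }\ \frac{\theta\sigma}{\sqrt\tau}\ge128\epsilon.$$

*Proof.* Each problem below is $\frac32\lambda$-smooth, with heterogeneity at most $\zeta/2$ and gap at most $4\epsilon^2/\lambda$. Each is therefore admissible. Write $y_t$ for the global model and $\beta=1-\eta\lambda$.

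**Case (i).** Take $\phi_i(y)=\lambda y^2/2+s_i\zeta y/2$, uniform noise $\pm\sigma$, and $y_0=2\epsilon/\lambda$. Then $\bar y_{t,j}$ equals $\beta^jy_t$ plus an independent centered term. At $j=\tau$, the variance of that term times $\lambda^2$ is at least

$$(1-\beta^\tau)^2\,\frac{\zeta^2}4\cdot\frac{2q}3+\frac{\eta^2\lambda^2\sigma^2}a\sum_{l<\tau}\beta^{2l}\ge\frac{\theta^2}{24}\Big(q\zeta^2+\frac{\sigma^2}{a\tau}\Big)\ge8\theta\epsilon^2.$$

Since $\beta^{2\tau}\ge1-2\theta$, induction gives $\lambda^2\mathbb Ey_t^2\ge4\epsilon^2$. Hence $\lambda^2\mathbb E\bar y_{t,j}^2\ge\frac83\epsilon^2$.

**Case (ii).** Put $D=\zeta/(4\lambda)$ and $y_0=2\epsilon/\lambda\le2D$, and let

$$\phi_i'(y)=\lambda y+s_i\lambda\operatorname{clip}_{[-2D,2D]}(y/2+D).$$

The interval $[-2D,2D]$ contains all local minimizers and is invariant, and the clipping is inactive on it. With $\beta_s=1-\eta\lambda(1+s/2)$, client $i$ is at

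$$\beta_{s_i}^jy_t-s_i\eta\lambda D\sum_{l<j}\beta_{s_i}^l$$

after $j$ steps.

Average this over all clients. The coefficient of $y_t$ is at least $1-\theta$ by Bernoulli's inequality. Since $\beta_{-1}^l-\beta_1^l\ge\frac34l\eta\lambda$, the constant term is nonnegative. At $j=\tau$ it is at least

$$\frac13\cdot\frac34(\eta\lambda)^2D\,\frac{\tau(\tau-1)}2\ge\frac{\theta^2D}{16}\ge\theta y_0.$$

Induction gives $\mathbb Ey_t\ge y_0$. Therefore $\mathbb E\phi'(\bar y_{t,j})=\lambda\mathbb E\bar y_{t,j}\ge\frac53\epsilon$.

**Case (iii).** Take $\phi_i'(y)=\lambda(y-|y|/2)$, uniform noise $\pm\sigma$, and $y_0=4\epsilon/\lambda$. Let $Y_j$ be the path of one active client in round $t$. Then $\mathbb E\bar y_{t,j}=\mathbb EY_j$, and

$$\mathbb EY_{j+1}=\beta\,\mathbb EY_j+\tfrac12\eta\lambda\,\mathbb E|Y_j|.\tag{13}$$

The sum $W_j=\eta\sum_{l<j}\xi_l$ is symmetric and independent of $y_t$. By symmetry and Hölder's inequality,

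$$\mathbb E|y_t-W_j|\ge\mathbb E|W_j|\ge\frac{(\mathbb EW_j^2)^{3/2}}{(\mathbb EW_j^4)^{1/2}}\ge\eta\sigma\sqrt{j/3}\qquad(j\ge1).$$

Put $\Sigma=\sum_{j<\tau}\mathbb E|Y_j|$. Since $|\phi'(y)|\le\frac32\lambda|y|$, we have $\mathbb E|Y_j|\ge\eta\sigma\sqrt{j/3}-\frac32\eta\lambda\Sigma$. Summing and using $\sum_{j<\tau}\sqrt j\ge\tau^{3/2}/4$ gives $\Sigma\ge\eta\sigma\tau^{3/2}/9$.

If $\mathbb Ey_t\ge y_0$, then (13) gives $\mathbb EY_j\ge(1-\theta)y_0$ for all $j\le\tau$, and

$$\mathbb Ey_{t+1}\ge(1-\theta)y_0+\frac5{108}\cdot\frac{\theta^2\sigma}{\lambda\sqrt\tau}\ge y_0.$$

Since $|\phi'(y)|\ge\lambda|y|/2$, we conclude that $\mathbb E|\phi'(\bar y_{t,j})|\ge\frac53\epsilon$. □

### A.6 ROUND COMPLEXITY

*Proof of Theorem 4.*

**Upper bound.** The stated learning rate gives $H=1/(50\Gamma)$ and $\eta L\le1/50$. Use (3) if $H\le1/4$. Otherwise use (5) and $\zeta\le4H\nu$. In both cases the minimum in the definition of $T_\epsilon$ is at most

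$$\frac{3L\Delta}{HT}+3H\Big(\frac{\sigma^2}{a\tau}+q\zeta^2\Big)+\Big(\tfrac32Lr+5He^H\nu\Big)^2.$$

For $T\ge750L\Delta\Gamma/\epsilon^2$, the first two terms are at most $0.2\epsilon^2$ and $0.06\epsilon^2$. Moreover,

$$2He^H\le e^{2H}-1\le(1+\epsilon/\nu)^{1/25}-1\le\frac\epsilon{25\nu}.$$

The last term is thus at most $(0.85\epsilon)^2$, and the total is below $\epsilon^2$.

**Lower bound.** Let $1\le T\le cL\Delta\Gamma/\epsilon^2$ and $\eta>0$. By Lemma 7, it suffices to find a hard problem. Put $C_1=20000K$, and take $C\ge96K$ and $c\le1/(16C_1)$.

*Case 1: $H\Gamma\le C_1$.* Then $16\epsilon^2\eta\tau T\le\Delta$. Take $\phi_i'(y)=\operatorname{clip}_{[-2\epsilon,2\epsilon]}(Ly)$ and $y_0=2\epsilon/L+2\epsilon\eta\tau T$. The gradient equals $2\epsilon$ throughout the run, and the gap is $2\epsilon^2/L+4\epsilon^2\eta\tau T\le\Delta/2$.

*Case 2: $\eta L\ge2$.* Take $\phi_i(y)=Ly^2/2$ and $y_0=2\epsilon/L$. The gradient norm never decreases.

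In the remaining cases, $H\Gamma>C_1$ and $H/\tau<2$. Hence $\Gamma':=\Gamma-1/\tau\ge\Gamma/2$.

*Case 3: $\nu\le\epsilon$.* Here

$$\frac{\sigma^2}{a\tau\epsilon^2}+\frac{q\zeta^2}{\epsilon^2}\le\frac\nu\epsilon\le\frac1{\ln(1+\epsilon/\nu)}\le\frac2\ell,$$

so $\Gamma\le8/\ell$ and $H>C_1\ell/8\ge K\ell$. Also, $1\le T\le cL\Delta\Gamma/\epsilon^2$ gives $L\Delta\ge\epsilon^2\ell/(8c)\ge K\epsilon^2\ell$. Lemma 9 applies.

*Case 4: $\nu>\epsilon$.* Here $\ell<2$, so Lemma 9 applies if $H\ge2K$. Otherwise put $\lambda=L/(12K)$, so that $\theta=H/(12K)<1/6$ and $\lambda\Delta\ge8\epsilon^2$. Since $Lr\le\epsilon/2$,

$$\frac1{\ln(1+\epsilon/\nu)}\le\frac{2\nu}\epsilon\le1+\frac2\epsilon\Big(\zeta+\frac\sigma{\sqrt\tau}\Big).$$

If all three conditions of Lemma 10 failed, we would have $\theta\Gamma'<192+1+512=705$. This would give $H\Gamma\le24K\theta\Gamma'<C_1$, a contradiction. So Lemma 10 applies.

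**Below the floor.** Suppose $\epsilon\le cLr$. Decrease $c$ and increase $C$ if necessary, so that $c<c_0$ and $C>c_0^{-2}$. Then the stalled run (9) has gradient $g>\epsilon$ for all $\eta$ and $T$. By Lemma 7, $T_\epsilon=\infty$. □
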